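\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\bm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bs}{\bm{s}}
\newcommand{\bj}{\bm{j}}\newcommand{\bk}{\bm{k}}\newcommand{\ba}{\bm{a}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}\newcommand{\bS}{\bm{S}}
\newcommand{\bJ}{\bm{J}}\newcommand{\bK}{\bm{K}}\newcommand{\bG}{\bm{G}}
\newcommand{\calA}{\mathcal{A}}\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}\newcommand{\calQ}{\mathcal{Q}}
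\newcommand{\calW}{\mathcal{W}}\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\RU}{R_{\mathrm{U}}}\newcommand{\RL}{R_{\mathrm{L}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}\newcommand{\Er}{E_{\mathrm{r}}}

\begin{document}
\title{The Price of Continuity in Nonlinear Modulation\\
Under a Worst--Case Outage Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector of $d$ parameters, each in $[0,1]$, is modulated onto a
power--limited signal and sent over $n$ uses of a Gaussian channel of capacity
$C$. An outage occurs if some parameter is estimated with an error larger than
$\epsilon<1/2$. The outage probability must be at most $\delta<1$ for every
value of the vector. Quantization and coding convey a number of parameters
proportional to $n$. We prove that no deterministic {\it continuous} modulator
can do so, and we determine the loss to first order. For fixed $\epsilon$,
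$\delta$ and signal--to--noise ratio, the largest number of parameters that
such a modulator can convey is $(2+o(1))nC/\ln\ln n$. If instead
$\delta=e^{-\lambda n}$, with $\lambda>0$ not exceeding the error exponent at
the critical rate, this number is $(2+o(1))nR/\ln n$, where $R$ is the rate at
which the sphere--packing exponent equals $\lambda$. The converse is a
non--asymptotic inequality that needs no regularity beyond continuity. The
modulators that meet it are infinitely differentiable. The $n/\ln\ln n$ law
also holds for memoryless channels with a path--connected input alphabet, a
finite output alphabet, and continuous transition probabilities that are
bounded away from zero.
\end{abstract}

\section*{I. Introduction}

Suppose that a parameter vector $\bu=(u_1,\ldots,u_d)\in[0,1]^d$ is to be sent
over the additive white Gaussian noise channel
\begin{equation}
y_t=x_t+z_t,\qquad t=1,2,\ldots,n,
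\end{equation}
where the noise samples are independent and standard normal. The input,
$\bx=f(\bu)$, satisfies $\|\bx\|^2\le n\gamma$, so that $\gamma$ is the
signal--to--noise ratio (SNR). The modulator $f$ may be digital: it may
quantize $\bu$ and send a codeword. It may also be analog in the classical
sense, which means that the signal varies continuously with $\bu$. The question
of this paper is whether the best continuous modulator is as good as the best
digital one. Is discontinuity a convenience in the proof of the coding theorem,
or is it necessary?

Continuous modulators are the subject of the geometric theory of Kotel'nikov
and Shannon \cite{Shannon49}, \cite[Chap.\ 8]{WJ65}. There, the image of $f$ is
a curve, or a surface, which is stretched and folded inside the power sphere.
Stretching reduces the weak--noise error. Folding brings remote parameter
values close together, and so it gives rise to anomalous errors, or outages.
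The usual way to balance the two effects is a ``tube--packing'' argument, which
compares the volume of a tube around the surface with that of the output
sphere. See \cite{VC03} for constructions, \cite{FR} for such mappings in high
dimension under the average squared error, and \cite{Burnashev85}, \cite{WM17}
for bounds on moments of the total error.

Following K\"oken, G\"und\"uz and Tuncel \cite{KGT17}, Merhav \cite{Merhav18}
treated the outage probability as a constraint. For a scalar parameter, he
required it to be at most $e^{-\lambda n}$ for every parameter value, and he
bounded the exponent of the weak--noise error at high SNR. His converse is a
tube--packing bound on the length of the signal curve, in which the noise is
taken to be small relative to the radius of curvature. The scheme that meets it
is piecewise constant. In \cite{Merhav19}, he extended the analysis to a vector
of fixed dimension, and again the optimal scheme is digital. The same is true
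of the large deviations problem of \cite{Merhav12}. These results leave open
whether a signal surface without jumps can attain the same performance.

Some limitations of regular modulators are known, but they are of another kind.
Shannon \cite{Shannon49} noted that a one--to--one mapping that reduces the
dimension cannot be continuous. Ziv \cite{Ziv70} showed that one fixed,
suitably regular, bandwidth--expanding modulator cannot follow the Shannon
limit as the SNR grows. Continuity has also been studied for auto--encoders
\cite{dHF18} and for over--the--air computation \cite{Razavikia26}. We are not
aware of an earlier result that shows a loss due to continuity alone, when the
SNR is known and $n$ is much larger than $d$.

We show here that there is such a loss, and that it is unbounded. Let it be
required that, for every $\bu$, all $d$ components be estimated within
$\epsilon<1/2$ with probability at least $1-\delta$, where $\delta$ is bounded
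away from 1. A digital system spends about $\ln(1/\epsilon)$ nats of capacity
on each parameter. At a fixed SNR, and to first order, a deterministic
continuous system must spend
\begin{equation}
\label{price}
\ln\frac{1}{\epsilon}+\frac12\ln\ln\frac{ed}{\delta}
\end{equation}
nats. This amount also suffices when $\delta$ is not exponentially small in
$n$. When $\delta=e^{-\lambda n}$, both statements hold with the capacity
replaced by the rate that supports the error exponent $\lambda$, provided that
this rate is not below the critical rate. Thus, in these ranges, continuity
costs nothing to first order when $d$ is fixed. On the other hand, the number
of parameters per channel use must tend to zero. If $d/n$ stays bounded away
from zero, however small it may be, then the worst--case outage probability of
every continuous system tends to one.

The converse shows that a reliable continuous system necessarily carries more
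information than it was designed to carry. It uses a fixed point theorem in
place of volumes, so that no assumption on length or curvature is needed. In
the direct part, the difficulty is that bad codewords cannot be expurgated from
a continuous surface. We add a dimension to the parameter space and steer the
surface around them.

Section II sets up the problem. The converse is proved in Section III, together
with a version for the per--component $p$--th power error. Section IV contains
the direct part, Section V treats channels with a finite output alphabet, and
Section VI lists what remains open.

\section*{II. Notation, Problem Formulation and Assumptions}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and
$\|\cdot\|_\infty$ is the maximum norm. The channel output is
$\bY=f(\bu)+\bZ$, where $\bZ$ is standard normal in $\reals^n$. An
{\it $(n,d,\epsilon,\delta)$--system} consists of a modulator
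$f:[0,1]^d\to\reals^n$, with $\|f(\bu)\|^2\le n\gamma$ for all $\bu$, and a
Borel measurable estimator $g=(g_1,\ldots,g_d):\reals^n\to[0,1]^d$, such that
\begin{equation}
\label{outage}
\sup_{\bu\in[0,1]^d}\Pr\{\|g(\bY)-\bu\|_\infty>\epsilon\}\le\delta.
\end{equation}
The system is called {\it continuous} if $f$ is continuous. Nothing further is
required of $g$. We make two standing assumptions.
\begin{itemize}
\item[A.1] The modulator is deterministic, and there is no feedback.
\item[A.2] We have $0<\epsilon<1/2$ and $0<\delta\le\delta_0$, where
$\delta_0<1$ is a constant. (For $\epsilon\ge1/2$, a constant estimator is
never in outage.)
\end{itemize}
Subject to A.2, the quantities $d$, $\epsilon$ and $\delta$ may depend on $n$.
In view of (\ref{price}), we define
\begin{equation}
\Lambda\dfn\ln\frac{ed}{\delta}\ge1,\qquad
B(d,\epsilon,\delta)\dfn d\left[\ln\frac1\epsilon+\frac12\ln\Lambda\right].
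\end{equation}
For sequences, we write $B_n=B(d_n,\epsilon_n,\delta_n)$. Since
$B\ge\frac d2\ln\ln(ed)$,
\begin{equation}
\label{smalld}
B_n\le O(n)+O(d_n)\quad\mbox{implies}\quad d_n=o(n).
\end{equation}

We shall need the classical exponents of the Gaussian channel. Let
$C(\gamma)=\frac12\ln(1+\gamma)$. For $t\in[0,1]$ and $v>0$, let
$D(t,v)=\frac12[(1-t)^2\gamma+v-1-\ln v]$. The sphere--packing exponent and the
random coding exponent are
\begin{equation}
\Esp(R)=\min_{\{(t,v):\,C(t^2\gamma/v)\le R\}}D(t,v),\qquad
\Er(R)=\min_{t,v}\left\{D(t,v)+[C(t^2\gamma/v)-R]_+\right\}.
\end{equation}
We use the following facts from \cite{Shannon59} (see also
\cite[Sect.\ 7.4]{Gallager68}). Both functions are continuous and strictly
decreasing on $[0,C(\gamma)]$, and both vanish at $C(\gamma)$. They coincide at
all rates from the critical rate,
$R_{\rm c}=\frac12\ln(\frac12+\frac\gamma4+\frac12\sqrt{1+\gamma^2/4})$, upward.
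Next, let $\Theta$ be the angle between $\bx$ and $\bx+\bZ$, where
$\|\bx\|^2=n\gamma$. Let $\Omega(\theta)$ be the fraction of the unit sphere of
$\reals^n$ that lies within angle $\theta$ of a given direction. Shannon's
random coding estimate is
\begin{equation}
\label{rcu}
\bE\min\{1,N\Omega(\Theta)\}\le e^{-n\Er(R)+o(n)}\qquad
\mbox{whenever } N\le e^{nR+o(n)}.
\end{equation}
We denote by $\RU(\lambda,\gamma)$ and $\RL(\lambda,\gamma)$ the inverse
functions of $\Esp$ and $\Er$ on $[0,C(\gamma)]$. They are extended by zero for
$\lambda>\Esp(0)$ and $\lambda>\Er(0)$, respectively. Both equal $C(\gamma)$ at
$\lambda=0$, and they coincide for
$0\le\lambda\le\lambda_{\rm c}(\gamma)\dfn\Esp(R_{\rm c})$.

Three comments on this formulation may be helpful.
\begin{enumerate}
\item Quantizing each component to $\lceil1/(2\epsilon)\rceil$ levels, and
using a code with a small maximal error probability, conveys
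$(1-o(1))nC(\gamma)/\ln\lceil1/(2\epsilon)\rceil$ parameters for fixed
$\epsilon$ and $\delta$. This is the digital benchmark.

\item In \cite{Merhav18}, the outage event is a design choice, and the error is
measured by its conditional mean cost outside this event. Here, the outage
event is the event of an excess error, as in \cite{Merhav12}. Our systems are
admissible in the former sense, with a weak--noise error of at most $\epsilon$
in each component. Our converse bounds refer to (\ref{outage}), except for
Theorem 2, which involves no outage event.

\item The supremum in (\ref{outage}), which is also taken in \cite{Merhav18}
and \cite{Merhav19}, is essential, and so is A.1. A digital modulator can be
made continuous by interpolating across thin layers around the quantization
boundaries. This hardly affects the outage probability averaged over a uniform
$\bu$, or over a dither shared with the receiver. Our converse implies that,
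when $d$ is proportional to $n$, no such interpolation works for all $\bu$.
\end{enumerate}

\section*{III. Converse Bound}

Our first result is the following.

\begin{theorem}
Let A.1 and A.2 hold.

\noindent (a) For every $\tau\in(0,1)$ there is a constant $\kappa$, which
depends only on $\tau$ and $\delta_0$, such that every continuous
$(n,d,\epsilon,\delta)$--system, at every SNR $\gamma\ge0$, satisfies
\begin{equation}
\label{main}
B(d,\epsilon,\delta)\le nC\left(\frac{\gamma}{1-\tau}\right)+\kappa d.
\end{equation}
(b) Fix $\gamma>0$ and $\lambda\ge0$. Every sequence of continuous
$(n,d_n,\epsilon_n,\delta_n)$--systems with $\delta_n\le e^{-\lambda n}$
satisfies
\begin{equation}
\limsup_{n\to\infty}\frac{B_n}{n}\le\RU(\lambda,\gamma).
\end{equation}
\end{theorem}

Since $C(\gamma)\le\gamma/2$, part (a) also shows that the energy per
parameter, $n\gamma/d$, must grow at least like $\ln\ln(d/\delta)$, however
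large the bandwidth may be.

We first explain the idea. Partition the parameter space into cubic cells of
side slightly larger than $2\epsilon$. The receiver can reliably tell two
opposite faces of a cell apart. Hence their images under $f$ must be far from
each other, at a distance of the order of $\sqrt{\ln(1/\delta)}$ at least. A
digital modulator jumps over this distance, but a continuous one has to cross
it, and it has to do so in all $d$ directions at once. Indeed, for smooth $f$,
Besicovitch's inequality \cite{Besicovitch52} bounds the volume of the image of
a cell from below by the $d$--th power of that distance. If tube packing were
valid, this would give the $\ln\ln(1/\delta)$ in (\ref{price}). It is not valid
in general, because a surface can be crumpled on a scale that the receiver
cannot resolve. (The difficulty of obtaining bounds from the volume of the
signal manifold is pointed out in \cite{Merhav19}.)

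We therefore replace the distance by a quantity that can be measured at the
output. For each component, we build from the estimator a statistic of bounded
variance, whose mean moves by an amount of order $\sqrt\Lambda$ between the two
faces. By Brouwer's theorem, the $d$ means can be steered together, by the
choice of $\bu$, to essentially any prescribed values. The system can then be
used to send about $\frac12\ln\Lambda$ additional nats per component. The
statistics require a slightly less noisy channel, which accounts for $\tau$.
They also use a small amount of side information, which accounts for the
improvement from $1/\delta$ to $d/\delta$.

Smoothing the decision regions is a known device in converse proofs
\cite{AGK76}, \cite{LvHV}. A fixed point argument for the mean decisions of an
algorithm was used by Chase, Moran and Yehudayoff \cite{CMY23} in learning
theory.

We split the noise by writing
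\begin{equation}
\bY'=\bx+\sqrt{1-\tau}\,\bZ',\qquad \bY=\bY'+\sqrt{\tau}\,\bZ'',
\end{equation}
where $\bZ'$ and $\bZ''$ are independent and standard normal. For a Borel set
$\calA\subseteq\reals^n$ and $a>0$, let
\begin{equation}
\label{cost}
T(\calA|\by')=\Pr\{\bY\in\calA|\bY'=\by'\},\qquad
c_\calA(\by')=\sqrt{-\ln T(\calA|\by')},\qquad
c^a_\calA=\min\{c_\calA,a\}.
\end{equation}
The Lipschitz property in the next lemma is a known gradient estimate for the
heat equation \cite{Hamilton93}. We include the short proof.

\begin{lemma}
For $\tau\in(0,1]$, the function $c^a_\calA$ is Lipschitz with constant
$1/\sqrt{2\tau}$. Consequently, for every input $\bx$, every $\calA$ and every
$a$,
\begin{equation}
\label{var}
\Var\{c^a_\calA(\bY')\}\le V,\qquad\mbox{where } V=\frac{1}{2\tau}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
If $\calA$ or its complement is a null set, then $c^a_\calA$ is constant.
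Otherwise, $T(\calA|\cdot)$ is smooth and takes values in $(0,1)$. Let $\nu$ be
the law of $\bZ''$ conditioned on $\by'+\sqrt\tau\bZ''\in\calA$, and let $\bw$
be its mean. Differentiation gives $\nabla\ln T(\calA|\by')=\bw/\sqrt\tau$. The
divergence of $\nu$ from the standard normal law equals $c_\calA^2(\by')$. By
the variational formula for the divergence, applied to the linear function
$\langle\bw,\cdot\rangle$, it is at least $\|\bw\|^2/2$. Hence
$2c_\calA\|\nabla c_\calA\|\le c_\calA\sqrt{2/\tau}$, which proves the first
claim. The second follows from the Gaussian Poincar\'e inequality, by which an
$L$--Lipschitz function of a standard normal vector has variance at most $L^2$
\cite[Chap.\ 3]{BLM13}. $\Box$

\medskip
We record two consequences. Suppose first that
$\Pr\{\bY\in\calA\}\ge p_0\dfn1-\delta_0$. This probability is the mean of
$T(\calA|\bY')$, and so $T(\calA|\bY')\ge p_0/2$ with probability at least
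$p_0/2$. On this event, $c_\calA^a(\bY')\le\sqrt{\ln(2/p_0)}$. By (\ref{var})
and Chebyshev's inequality,
\begin{equation}
\label{likely}
\bE c_\calA^a(\bY')\le b\dfn\sqrt{\ln\frac2{p_0}}+\sqrt{\frac{2V}{p_0}},
\qquad\qquad \bE\{c_\calA(\bY')^2\}\le b^2+V,
\end{equation}
where the second bound is obtained by letting $a\to\infty$. Secondly, for every
$\calA$, Markov's inequality gives
$\Pr\{c_\calA(\bY')<a\}\le e^{a^2}\Pr\{\bY\in\calA\}$. Therefore,
\begin{equation}
\label{unlikely}
\bE c_\calA^a(\bY')\ge a-ae^{a^2}\Pr\{\bY\in\calA\}.
\end{equation}
We shall also use the fact that an integer--valued random variable $N$
satisfies
\begin{equation}
\label{intent}
H(N)\le\bE|N|+1.
\end{equation}
This holds because $\{e^{-|k|-1}\}_{k\in\mathbb{Z}}$ sums to less than 1.

\medskip
\noindent{\bf Proof of Theorem 1.}
We begin with part (a). Let
\begin{equation}
a=\sqrt{\Lambda/2},\qquad r=\lceil a^2\rceil,\qquad
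M=\lceil1/(2\epsilon)\rceil-1.
\end{equation}
Then $M\ge1$, $M\ge1/(4\epsilon)$ and $1/(2M)>\epsilon$. Divide $[0,1]^d$ into
$M^d$ closed cells $\calQ_{\bj}$ of side $1/M$, indexed by
$\bj\in\{1,\ldots,M\}^d$. Let
$\calG(\bu)=\{\by:\|g(\by)-\bu\|_\infty\le\epsilon\}$ be the set of outputs
that cause no outage. In Steps 1--3 we work in one cell, $\calQ_{\bj}$, with
center $(\mu_1,\ldots,\mu_d)$, and we suppress the dependence on $\bj$.

\medskip
\noindent{\it Step 1: Side information.}
Let $\beta_i(\by)=+1$ if $g_i(\by)\ge\mu_i$, and $\beta_i(\by)=-1$ otherwise.
For $\bu\in\calQ_{\bj}$, let $\sigma_i=\mbox{sgn}(u_i-\mu_i)$. Let
$\calF(\bu)=\{i:|u_i-\mu_i|=1/(2M)\}$ be the set of components in which $\bu$
lies on a face of the cell.

Given $\bu$, we draw a random vector $\bS\in\{-1,0,+1\}^d$ with independent
components, independently of the noise. We let $S_i=\sigma_i$ with probability
\begin{equation}
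\frac1{r^2}\cdot\frac{[\,|u_i-\mu_i|-\epsilon\,]_+}{1/(2M)-\epsilon},
\end{equation}
and $S_i=0$ otherwise. The law of $\bS$ is continuous in $\bu$. Say that $\by$
{\it agrees} with $\bs$ if $\beta_l(\by)=s_l$ for every $l$ with $s_l\ne0$, and
define
\begin{equation}
\calA_i^{\pm}(\bs)=\{\by:\ \by\mbox{ agrees with }\bs,\ \beta_i(\by)=\pm1\}.
\end{equation}
If $\by\in\calG(\bu)$, then $\beta_l(\by)=\sigma_l$ whenever
$|u_l-\mu_l|>\epsilon$. Thus, for every $\bs$ of positive probability,
\begin{equation}
\label{right}
\calG(\bu)\subseteq\calA_i^{\sigma_i}(\bs),\qquad i\in\calF(\bu).
\end{equation}
For $i\in\calF(\bu)$, let $e_i(\bu)=\Pr\{\bY\in\calA_i^{-\sigma_i}(\bS)\}$. Let
$N(\by)$ be the number of indices $i\in\calF(\bu)$ with
$\beta_i(\by)\ne\sigma_i$. The vector $\by$ can agree with $\bS$ only if
$S_i=0$ at all these indices, and this has probability $(1-r^{-2})^{N(\by)}$.
Hence
\begin{equation}
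\label{wrong}
\sum_{i\in\calF(\bu)}e_i(\bu)\le
\bE\left\{N(\bY)e^{-N(\bY)/r^2}\right\}\le r^2\delta,
\end{equation}
because $xe^{-x/r^2}\le r^2$ and $N$ vanishes on $\calG(\bu)$. The point of
this step is that (\ref{wrong}) bounds the {\it sum} of the error probabilities
of the components, even if their errors tend to occur together.

\medskip
\noindent{\it Step 2: The statistics.}
Define
\begin{equation}
\psi_i(\by',\bs)=c^a_{\calA_i^-(\bs)}(\by')-c^a_{\calA_i^+(\bs)}(\by'),
\qquad m_i(\bu)=\bE\psi_i(\bY',\bS),
\end{equation}
where the input is $\bx=f(\bu)$. We have $|\psi_i|\le a$. Since $f$ is
continuous, the law of $(\bY',\bS)$ is continuous in $\bu$ in total variation,
and so $m_i$ is continuous on $\calQ_{\bj}$. This is the only place where the
continuity of $f$ is used. We apply (\ref{likely}), which is allowed by
(\ref{right}), and (\ref{unlikely}), for each value of $\bS$, and average. This
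gives
\begin{equation}
\label{face}
\sigma_im_i(\bu)\ge a-b-ae^{a^2}e_i(\bu),\qquad i\in\calF(\bu).
\end{equation}

Given $\bu$, let $\bS^{(1)},\ldots,\bS^{(r)}$ be independent copies of $\bS$,
and let $\bar\psi_i=\frac1r\sum_{l=1}^r\psi_i(\bY',\bS^{(l)})$. The mean of
$\bar\psi_i$ is $m_i(\bu)$. By (\ref{var}), its conditional variance given the
$r$ copies is at most $4V$. Its conditional mean is an average of $r$
independent variables bounded by $a$. Consequently,
\begin{equation}
\label{varbar}
\Var\{\bar\psi_i\}\le4V+a^2/r\le4V+1.
\end{equation}

\medskip
\noindent{\it Step 3: Steering the means.}
Let $\bk$ be any integer vector in $[-a,a]^d$. Write $m=(m_1,\ldots,m_d)$, and
let $\Pi$ be the nearest--point projection onto $\calQ_{\bj}$, which clips each
component. The map $\bu\mapsto\Pi(\bu+\bk-m(\bu))$ is a continuous map of the
cell into itself. By Brouwer's theorem, it has a fixed point. We select one and
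call it $\bu(\bj,\bk)$.

At this point, $m_i=k_i$ for $i\notin\calF$, and $\sigma_i(k_i-m_i)\ge0$ for
$i\in\calF$. In the second case, (\ref{face}) gives
$|k_i-m_i|=\sigma_ik_i-\sigma_im_i\le b+ae^{a^2}e_i$. Using (\ref{wrong}) and
$\delta=de^{1-2a^2}$, we obtain
\begin{equation}
\label{bias}
\sum_{i=1}^d|k_i-m_i(\bu(\bj,\bk))|\le
d\left[b+a(a^2+1)^2e^{1-a^2}\right]\le d(b+5).
\end{equation}

\medskip
\noindent{\it Step 4: Counting information.}
Let $\bJ$ be uniform over the cell indices. Let $\bK$ be independent of $\bJ$
and uniform over the integer vectors of $[-a,a]^d$, of which there are at least
$a^d$. We transmit $f(\bu(\bJ,\bK))$, and draw the side information according
to the cell $\bJ$ and the point $\bu(\bJ,\bK)$. Then
\begin{equation}
\label{chain}
d\ln M+d\ln a\le H(\bJ,\bK)=I(\bJ,\bK;\bY')+H(\bJ|\bY')+H(\bK|\bJ,\bY').
\end{equation}
The first term on the right is at most $nC(\gamma/(1-\tau))$.

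For the second term, let $\calD_{\bj}$ be the set of $\by$ for which $g(\by)$
is at a distance less than $1/M$, in the maximum norm, from the center of
$\calQ_{\bj}$. This set contains $\calG(\bu)$ for every $\bu\in\calQ_{\bj}$.
Each $\by$ belongs to at most $2^d$ such sets, so that
$\sum_{\bj}2^{-d}T(\calD_{\bj}|\by')\le1$. Bounding the entropy by the
corresponding cross--entropy, and using (\ref{likely}), we get
\begin{equation}
\label{coarse}
H(\bJ|\bY')\le d\ln2+\bE\{c_{\calD_{\bJ}}(\bY')^2\}\le d\ln2+b^2+V.
\end{equation}

For the third term, let $\hat K_i$ be an integer nearest to $\bar\psi_i$. It is
a function of $\bJ$, $\bY'$ and the side information. Therefore,
\begin{eqnarray}
H(\bK|\bJ,\bY')&\le&H(\bS^{(1)},\ldots,\bS^{(r)})+
\sum_{i=1}^dH(K_i-\hat K_i)\nonumber\\
&\stackrel{\rm(i)}{\le}&3d+\sum_{i=1}^d
\left[\frac32+\bE|K_i-\bar\psi_i|\right]\nonumber\\
&\stackrel{\rm(ii)}{\le}&d\left[\frac{19}2+b+\sqrt{4V+1}\right].\label{fine}
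\end{eqnarray}
In (i) we used (\ref{intent}). We also used the fact that each of the $rd$ side
information symbols is non--zero with some probability $\theta\le r^{-2}$, so
that its entropy is at most $\theta\ln(2e/\theta)\le3\sqrt\theta\le3/r$. In
(ii) we used (\ref{varbar}) and (\ref{bias}).

Finally, $B\le d[\ln M+\ln a+\ln(4\sqrt2)]$. Together with
(\ref{chain})--(\ref{fine}), this proves (\ref{main}) with
$\kappa=12+b+b^2+V+\sqrt{4V+1}$.

\medskip
We turn to part (b). By (\ref{main}) and (\ref{smalld}), $d_n=o(n)$. For
$\lambda=0$, the claim follows by dividing (\ref{main}) by $n$, and letting
$n\to\infty$ and then $\tau\to0$.

Let $\lambda>0$ and $\RU(\lambda,\gamma)<R\le C(\gamma)$. Then
$\Esp(R)<\lambda$, so there is a pair $(t,v)$ with $C(t^2\gamma/v)\le R$ and
$D(t,v)<\lambda$. Fix $\lambda'$ with $D(t,v)<\lambda'<\lambda$. Let $P_{\bx}$
and $Q_{\bx}$ be the laws of $\bx+\bZ$ and $t\bx+\sqrt v\bZ$. For $\alpha>1$
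with $v_\alpha\dfn\alpha+(1-\alpha)v>0$, and for $\|\bx\|^2\le n\gamma$, their
R\'enyi divergence satisfies
\begin{equation}
\frac1nD_\alpha(Q_{\bx}\|P_{\bx})\le\frac{\alpha(1-t)^2\gamma}{2v_\alpha}
-\frac{\ln v}2-\frac{\ln v_\alpha}{2(\alpha-1)}.
\end{equation}
The right side tends to $D(t,v)$ as $\alpha\downarrow1$. We fix $\alpha>1$ for
which it is at most $\lambda'$. If $P_{\bx}(\calA)\le\delta_n\le
e^{-\lambda n}$, then H\"older's inequality gives
\begin{equation}
Q_{\bx}(\calA)\le\left[\delta_ne^{\lambda'n}\right]^{1-1/\alpha}\le
\delta_n^{\,\zeta},\qquad
\zeta\dfn\left(1-\frac1\alpha\right)\left(1-\frac{\lambda'}\lambda\right)\in(0,1).
\end{equation}
Hence the modulator $tf/\sqrt v$ and the estimator $\by\mapsto g(\sqrt v\by)$
form a continuous $(n,d_n,\epsilon_n,\delta_n^\zeta)$--system at SNR
$t^2\gamma/v$. We apply part (a) to it, with $\delta_0^\zeta$ in the role of
$\delta_0$. Since
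$B(d_n,\epsilon_n,\delta_n^\zeta)\ge B_n-\frac{d_n}2\ln\frac1\zeta$ and
$d_n=o(n)$, we obtain $\limsup_nB_n/n\le C(t^2\gamma/v)\le R$. Letting $R$
decrease to $\RU(\lambda,\gamma)$ completes the proof. $\Box$

\medskip
One may wonder whether the loss is due to the demand that all components be
accurate at the same time. The next theorem shows that it appears also under an
ordinary single--letter distortion measure.

\begin{theorem}
Let $p\ge1$, $0<\epsilon\le\epsilon_0<1/2$ and $\tau\in(0,1)$. Suppose that $f$
is deterministic and continuous, that it obeys the power constraint, and that
$\frac1d\sum_{i=1}^d\bE|g_i(\bY)-u_i|^p\le\epsilon^p$ for every $\bu$. Then
\begin{equation}
d\left[\ln\frac1\epsilon+\frac12\ln p\right]\le
nC\left(\frac\gamma{1-\tau}\right)+\kappa'd,
\end{equation}
where $\kappa'$ depends only on $\tau$ and $\epsilon_0$.
\end{theorem}

\noindent{\bf Proof.}
We repeat Steps 1--4 without side information ($\bS\equiv0$), and with
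\begin{equation}
M=\left\lfloor\frac{\epsilon_0}{\epsilon}\right\rfloor\ge
\frac{\epsilon_0}{2\epsilon},\qquad a^2=\frac p2\ln\frac1{2\epsilon_0}.
\end{equation}
For $i\in\calF(\bu)$, the event $\beta_i(\bY)\ne\sigma_i$ implies
$|g_i(\bY)-u_i|\ge1/(2M)\ge\epsilon/(2\epsilon_0)$. By Markov's inequality,
(\ref{wrong}) is replaced by $\sum_ie_i\le d(2\epsilon_0)^p=de^{-2a^2}$.

The set $\calA_i^{\sigma_i}$ now has probability $1-e_i$. Let $b$ be as in
(\ref{likely}) with $p_0=1/2$. The mean of $c^a_{\calA_i^{\sigma_i}}(\bY')$ is
at most $b$ if $e_i\le1/2$, and at most $a\le2ae_i$ otherwise. Thus,
(\ref{face}) holds with $e^{a^2}+2$ in place of $e^{a^2}$. The sum in
(\ref{bias}) is then at most $d(b+3ae^{-a^2})\le d(b+5)$, and so (\ref{fine})
remains valid.

It remains to replace (\ref{coarse}). Let $\hat{\bJ}$ be the index of a cell
that contains $g(\bY)$. Then $|J_i-\hat J_i|\le M|g_i(\bY)-u_i|+1$ at
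$\bu=\bu(\bJ,\bK)$. By data processing, (\ref{intent}) and Jensen's inequality,
\begin{equation}
H(\bJ|\bY')\le H(\bJ|\bY)\le\sum_{i=1}^dH(J_i-\hat J_i)\le d(2+M\epsilon)\le3d.
\end{equation}
The claim now follows from (\ref{chain}). $\Box$

\medskip
For example, fix $\gamma$ and the ratio $n/d$, with $nC(\gamma)>d\ln2$.
One--bit quantization and coding achieve $\epsilon=1/3$ for every fixed $p$,
once $n$ is large. By Theorem 2, there is a threshold, depending only on
$\gamma$ and $n/d$, such that for $p$ above it no continuous system achieves
$\epsilon=1/3$ at any block length.

\section*{IV. Achievability}

The converse indicates what a good continuous system should do. For
$\delta=e^{-\lambda n}$, the quantity $B_n$ is essentially
$d\ln(\sqrt d/\epsilon)$. Up to $O(d)$, this is the logarithm of the number of
{\it Euclidean} balls of radius $\epsilon$ that are needed to cover the cube.
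So nothing should be lost by asking for the Euclidean norm of the error to be
at most $\epsilon$, and this suggests an isotropic construction. We first prove
the following lemma, and then deduce the general case from it.

\begin{lemma}
Let $0<R<C(\gamma)$ and $0<\lambda<\Er(R)$. There is $n_0$ such that, for all
$n\ge n_0$, $d\ge1$ and $\epsilon\in(0,1)$ with
\begin{equation}
\label{budget}
d\ln\frac{\sqrt d}\epsilon\le nR,
\end{equation}
there are an infinitely differentiable modulator, obeying the power constraint,
and an estimator, for which
$\sup_{\bu}\Pr\{\|g(\bY)-\bu\|>\epsilon\}\le e^{-\lambda n}$.
\end{lemma}

We draw the codewords from a Gaussian random field, so that nearby points
receive nearby codewords. (Gaussian fields have been used as encoders before,
see \cite{Fyodorov19}.) A typical point then has the random coding error
probability. Some points do not, and deleting them would tear the surface. We
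therefore define the field on a box with one additional dimension. We show that
the bad points form small clusters, and choose the additional coordinate as a
function of $\bu$ so as to avoid them. This is in the spirit of Lipschitz
percolation \cite{DDGHS10}.

\medskip
\noindent{\bf Proof of Lemma 2.}
By (\ref{budget}), $d\ln d\le2nR$. Hence every factor $e^{O(d)}$ is $e^{o(n)}$,
uniformly in the admissible pairs $(d,\epsilon)$. We choose the following
constants, in order. They depend only on $\gamma$, $R$ and $\lambda$.
\begin{itemize}
\item $\eta\in(0,\Er(R))$ satisfies
$\sqrt{\Er(R)-\eta}-\eta/\sqrt2\ge\sqrt\lambda$.
\item $A>1$ is such that
$\Pr\{\|\bZ\|\notin[\sqrt n/A,A\sqrt n]\}\le2e^{-n(2R+1)}$ for all $n$. It
exists by the Chernoff bound.
\item $h\in(0,1)$ satisfies $2\sqrt{11\gamma}\,A^2h\le\eta$.
\item $k\ge2$ is an integer with $k\eta\ge R+2$.
\item $\rho>0$ is so large that $\xi\dfn2ke^{-\rho^2/2}/h^2$ satisfies $\xi<1$
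and $[(1+\xi)/(1-\xi)]^k\le e$. We set $q=\rho+4$.
\end{itemize}

\noindent{\it Step 1: The random code.}
Let $L=5kq/\epsilon$, and consider the box
$[0,L]^d\times[0,kq]\subset\reals^{d+1}$. We call its first $d$ coordinates
{\it horizontal}, and the last one the {\it height}. Let $\calN$ be a maximal
subset of the box whose points are at least $h$ apart. Every point of the box
is within distance $h$ of $\calN$. The open balls of radius $h/2$ around the
points of $\calN$ are disjoint, and each contains an open cube of side
$h/\sqrt{d+1}$. Therefore,
\begin{equation}
\label{netsize}
|\calN|\le(L+1)^d(kq+1)\left(\frac{\sqrt{d+1}}h\right)^{d+1}
\le\left(\frac{\sqrt d}\epsilon\right)^de^{O(d)}\le e^{nR+o(n)}.
\end{equation}
Similarly, a ball of radius $3kq$ contains at most $(1+6kq/h)^{d+1}=e^{o(n)}$
points of $\calN$.

Let $\{\bG(\bv),\ \bv\in\calN\}$ be random vectors in $\reals^n$ whose $n$
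coordinates are independent, zero--mean Gaussian fields on $\calN$, each with
the covariance function
\begin{equation}
\label{cov}
(1-h^2)e^{-\|\bv-\bv'\|^2/2}+h^2\cdot1\{\bv=\bv'\}.
\end{equation}
The codewords are $\bx(\bv)=\sqrt{n\gamma}\,\bG(\bv)/\|\bG(\bv)\|$.

If $\|\bv-\bv'\|\le3h$, then each coordinate of $\bG(\bv)-\bG(\bv')$ has
variance at most $11h^2$. We apply the union bound over all points and all
pairs. By the choice of $A$, with probability tending to one,
$\|\bG(\bv)\|\ge\sqrt n/A$ for all $\bv$, and
$\|\bG(\bv)-\bG(\bv')\|\le Ah\sqrt{11n}$ for all such pairs. Since
$\|\bx(\bv)-\bx(\bv')\|\le2\sqrt{n\gamma}\,\|\bG(\bv)-\bG(\bv')\|/\|\bG(\bv)\|$,
the code then has the following property.
\begin{itemize}
\item[P.1] If $\|\bv-\bv'\|\le3h$, then $\|\bx(\bv)-\bx(\bv')\|\le\eta\sqrt n$.
\end{itemize}

\noindent{\it Step 2: The bad points are scattered.}
For a given code, let $P_{\rm e}(\bv)$ be the probability that, for
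$\bY=\bx(\bv)+\bZ$, some $\bv'\in\calN$ with $\|\bv'-\bv\|>4kq$ satisfies
$\langle\bx(\bv'),\bY\rangle\ge\langle\bx(\bv),\bY\rangle$. We call this event
an {\it error}. We call $\bv$ {\it bad} if
$P_{\rm e}(\bv)>e^{-n[\Er(R)-\eta]}$. We claim that, with probability tending
to one, the code has a second property.
\begin{itemize}
\item[P.2] There are no $k$ bad points whose pairwise distances all lie in
$[\rho,3kq]$.
\end{itemize}

Fix points $\bv_1,\ldots,\bv_k\in\calN$ with such distances. Send their
codewords with independent noise vectors, let $\bY_1,\ldots,\bY_k$ be the
outputs, and let $\Theta_l$ be the angle between $\bx(\bv_l)$ and $\bY_l$. By
rotational symmetry, these angles are independent copies of $\Theta$, and they
are independent of the code. Given the code and the angles, the directions of
the outputs are independent, and that of $\bY_l$ is uniform among the
directions at angle $\Theta_l$ from $\bx(\bv_l)$.

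Condition on $\Theta_l=\theta_l$ for all $l$, and let
$\calI=\{l:|\calN|\Omega(\theta_l)<1\}$. If all $k$ transmissions are in error,
then there are points $\bv_l'\in\calN$, with $\|\bv_l'-\bv_l\|>4kq$, such that
\begin{equation}
\label{caps}
\mbox{the angle between $\bx(\bv_l')$ and $\bY_l$ is at most $\theta_l$,
for all $l\in\calI$.}
\end{equation}
There are at most $|\calN|^{|\calI|}$ choices of these points. Fix one choice.
The points $\bv_l'$ may be close to each other, or even coincide, but each of
them is at a distance larger than $kq>\rho$ from all of $\bv_1,\ldots,\bv_k$.

Let $\Sigma$ be the covariance matrix (\ref{cov}) of the points
$\bv_1,\ldots,\bv_k$ together with the distinct points among the $\bv'_l$. Its
order is at most $2k$. Let $\Sigma_0$ be obtained from $\Sigma$ by setting to
zero all off--diagonal entries that involve one of $\bv_1,\ldots,\bv_k$. The
first term of (\ref{cov}) is a positive semi--definite kernel, so all
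eigenvalues of $\Sigma_0$ are at least $h^2$. The entries of $\Sigma-\Sigma_0$
lie in $[0,e^{-\rho^2/2}]$, so its operator norm is at most $\xi h^2$. Hence
\begin{equation}
(1-\xi)\Sigma_0\preceq\Sigma\preceq(1+\xi)\Sigma_0.
\end{equation}
It follows that the normal density with covariance $\Sigma$ is pointwise at
most $[(1+\xi)/(1-\xi)]^k\le e$ times the normal density with covariance
$(1+\xi)\Sigma_0$. For the $n$ coordinates together, the factor is $e^n$.

Under the second density, $\bx(\bv_1),\ldots,\bx(\bv_k)$ are independent and
uniform on the sphere, and they are independent of the codewords $\bx(\bv_l')$.
The same is then true of the directions of $\bY_1,\ldots,\bY_k$, and so
(\ref{caps}) has probability $\prod_{l\in\calI}\Omega(\theta_l)$. By the union
bound, the true conditional probability that all $k$ transmissions are in error
is at most $e^n\prod_{l=1}^k\min\{1,|\calN|\Omega(\theta_l)\}$. We average over
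the angles, and use (\ref{rcu}) and (\ref{netsize}), to get
\begin{equation}
\bE\prod_{l=1}^kP_{\rm e}(\bv_l)\le\exp\{n-kn\Er(R)+o(n)\}.
\end{equation}
By Markov's inequality, the $k$ points are all bad with probability at most
$e^{n-kn\eta+o(n)}\le e^{-n(R+1)+o(n)}$. The number of $k$--tuples in question
is at most $e^{nR+o(n)}$, because all their points lie within $3kq$ of the
first one. This proves the claim. From now on, we fix a code that satisfies P.1
and P.2.

\medskip
\noindent{\it Step 3: A surface that avoids the bad points.}
Link two bad points if their horizontal distance is at most 4, and call the
connected components {\it clusters}.

The horizontal diameter of a cluster is at most $kq$. To see this, suppose that
a chain of links leads from $\bv$ to a point at a horizontal distance larger
than $kq$. Then, for each $l=0,\ldots,k-1$, the chain contains a point whose
horizontal distance from $\bv$ lies in $[lq,lq+4]$. These $k$ points are at
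least $q-4=\rho$ apart, and at most $2kq+kq$ apart. This contradicts P.2. In
particular, the full diameter of a cluster is at most $2kq$.

Next, for every cluster $\calC$, at least one of the $k$ heights
$0,q,\ldots,(k-1)q$ differs by more than 1 from the heights of all points of
$\calC$. Otherwise, $\calC$ would contain $k$ points at least $q-2\ge\rho$
apart, which again contradicts P.2. Denote such a height by $\ell(\calC)$.

Let $\chi_\calC:\reals^d\to[0,1]$ be a smooth function that equals 1 within
distance 1 of the horizontal projection of $\calC$, and vanishes at distance 2
or more from it. The functions of different clusters have disjoint supports.
Define
\begin{equation}
\pi(\bu)=\Big(L\bu,\ \sum_\calC\ell(\calC)\chi_\calC(L\bu)\Big),
\qquad\bu\in[0,1]^d.
\end{equation}
This is a smooth map into the box. Moreover, $\pi(\bu)$ is at a distance larger
than 1 from every bad point. Indeed, if a point of $\calC$ is within horizontal
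distance 1 of $\pi(\bu)$, then the height of $\pi(\bu)$ is $\ell(\calC)$.

\medskip
\noindent{\it Step 4: The system.}
Let $\{\omega_{\bv}\}_{\bv\in\calN}$ be a smooth partition of unity on the box,
where $\omega_{\bv}$ vanishes outside the ball of radius $2h$ around $\bv$. The
modulator is
\begin{equation}
f(\bu)=\sum_{\bv\in\calN}\omega_{\bv}(\pi(\bu))\,\bx(\bv).
\end{equation}
It is smooth, and it obeys the power constraint by convexity. The receiver
finds a point $\hat{\bv}(\by)\in\calN$ that maximizes
$\langle\bx(\bv),\by\rangle$. Its estimate $g(\by)$ is the horizontal part of
$\hat{\bv}(\by)$, divided by $L$.

Fix $\bu$, and let $\bv_0\in\calN$ be within distance $h$ of $\pi(\bu)$. By
Step 3, $\bv_0$ is not bad. By P.1, $\|f(\bu)-\bx(\bv_0)\|\le\eta\sqrt n$. Let
$\calA=\{\by:\|\hat{\bv}(\by)-\bv_0\|>4kq\}$. Outside $\calA$, we have
$\|g(\by)-\bu\|\le(4kq+1)/L\le\epsilon$. Under the input $\bx(\bv_0)$, the
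probability of $\calA$ is at most $e^{-n[\Er(R)-\eta]}$. By Lemma 1, with
$\tau=1$ and $a$ large,
\begin{equation}
\sqrt{-\ln\Pr\{f(\bu)+\bZ\in\calA\}}\ge
\sqrt{n[\Er(R)-\eta]}-\eta\sqrt{n/2}\ge\sqrt{\lambda n}.
\end{equation}
This completes the proof of the lemma. $\Box$

\medskip
Now let $(d_n,\epsilon_n,\delta_n)$ satisfy A.2, with
$\frac1n\ln\frac1{\delta_n}\to\lambda\in[0,\infty)$ and
$\limsup_nB_n/n<\RL(\lambda,\gamma)$. Choose $R_0<R<\RL(\lambda,\gamma)$ such
that $B_n\le nR_0$ for large $n$, and choose $\lambda'$ with
$\lambda<\lambda'<\Er(R)$. By (\ref{smalld}), $d_n=o(n)$. We drop the subscript
of $d_n$, $\epsilon_n$ and $\delta_n$.

If $\lambda>0$, then $\Lambda\ge d$ for large $n$, and so
$d\ln(\sqrt d/\epsilon)\le B_n\le nR$. Lemma 2 gives a system with an outage
probability of at most $e^{-\lambda'n}\le\delta$, since
$\|\cdot\|_\infty\le\|\cdot\|$.

If $\lambda=0$, we divide the parameters into groups whose size is of the order
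of $\Lambda$. Fix a constant $c\ge1$ with $(1+1/c)R_0<R$. If $d\le c\Lambda$,
one group suffices: we have $d\ln(\sqrt d/\epsilon)\le B_n+\frac d2\ln c\le nR$
for large $n$, and $e^{-\lambda'n}\le\delta$. Otherwise, let
$N=\lfloor d/(c\Lambda)\rfloor$, so that $c\Lambda\le d/N<2c\Lambda$. We use
$N$ separate blocks of length $n'=\lfloor n/N\rfloor$. Each block carries
$d'=\lceil d/N\rceil$ parameters, some of which may be dummies. Then
$d'\le(1+1/c)d/N$ and $d'\le3c\Lambda$. Also, $n/N\ge c\Lambda n/d$, and so
$n'/\Lambda\to\infty$. Therefore, for large $n$,
\begin{equation}
d'\ln\frac{\sqrt{d'}}\epsilon\le\frac{1+1/c}N\left[B_n+\frac d2\ln(3c)\right]
\le n'R,
\end{equation}
and Lemma 2 applies to every block. By the union bound, the outage probability
is at most $Ne^{-\lambda'n'}\le de^{-\Lambda}\le\delta$. This establishes our
direct result.

\begin{theorem}
Fix $\gamma>0$. Let $(d_n,\epsilon_n,\delta_n)$ satisfy A.2, and suppose that
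$\frac1n\ln\frac1{\delta_n}\to\lambda\in[0,\infty)$ and
\begin{equation}
\limsup_{n\to\infty}\frac{B_n}n<\RL(\lambda,\gamma).
\end{equation}
Then, for all large $n$, there is an $(n,d_n,\epsilon_n,\delta_n)$--system
whose modulator is deterministic and infinitely differentiable.
\end{theorem}

Theorems 1 and 3 match for $0\le\lambda\le\lambda_{\rm c}(\gamma)$. Let
$d^*(n,\epsilon,\delta)$ be the largest $d$ for which a continuous
$(n,d,\epsilon,\delta)$--system exists under A.1. For $\sqrt n\le d\le n$, we
have $\ln\Lambda=\ln\ln n+O(1)$ if $\delta$ is fixed, and
$\ln\Lambda=\ln n+O(1)$ if $\delta=e^{-\lambda n}$. The two theorems therefore
yield the following.

\begin{corollary}
Fix $\gamma>0$ and $\epsilon\in(0,1/2)$. For every fixed $\delta\in(0,1)$,
\begin{equation}
\label{law1}
d^*(n,\epsilon,\delta)=(2+o(1))\frac{nC(\gamma)}{\ln\ln n}.
\end{equation}
For every fixed $\lambda\in(0,\lambda_{\rm c}(\gamma)]$,
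\begin{equation}
d^*(n,\epsilon,e^{-\lambda n})=(2+o(1))\frac{n\RU(\lambda,\gamma)}{\ln n}.
\end{equation}
\end{corollary}

Since (\ref{law1}) holds for every $\delta<1$, it includes a strong converse.
If $d$ exceeds its right side by a constant factor, then the worst--case outage
probability of every continuous system tends to one. Note also that neither
leading term depends on $\epsilon$. For a fixed accuracy, almost all of the
available rate is spent on continuity.

At the other extreme, for fixed $d$, Theorem 3 gives smooth modulators with
outage exponent $\lambda$ and $\epsilon=e^{-nR/d}$, for every
$0<R<\RL(\lambda,\gamma)$. For $\lambda\le\lambda_{\rm c}(\gamma)$, this is the
exponent of quantization followed by an optimal channel code.

\section*{V. Other Memoryless Channels}

The law (\ref{law1}) is not special to Gaussian noise. Consider a memoryless
channel $W(y|x)$ that satisfies the following assumption.
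\begin{itemize}
\item[A.3] The input alphabet $\calX$ is a path--connected topological space,
and the output alphabet $\calY$ is finite. The function $W(y|x)$ is continuous
in $x$, and $\inf_{x,y}W(y|x)>0$.
\end{itemize}
An example is the peak--limited Gaussian channel with a quantized output.
Modulators now take values in $\calX^n$, with no further constraint. Let $C(W)$
be the supremum of $I(X;Y)$ over finitely supported inputs.

\begin{theorem}
Let A.1--A.3 hold. Every sequence of continuous
$(n,d_n,\epsilon_n,\delta_n)$--systems satisfies $\limsup_nB_n/n\le C(W)$.
Conversely, if $\limsup_nB_n/n<C(W)$ and $\ln(1/\delta_n)=o(n)$, then such
systems exist for all large $n$. In particular, if $C(W)>0$, then (\ref{law1})
holds with $C(W)$ in place of $C(\gamma)$.
\end{theorem}

\noindent{\bf Proof of the converse part.}
For small $\tau>0$, let $\theta=\tau/|\calY|$. Then $W$ is the cascade of the
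two channels
\begin{equation}
W'(y'|x)=\frac{W(y'|x)-\theta}{1-\tau},\qquad
T_1(y|y')=(1-\tau)1\{y=y'\}+\theta.
\end{equation}
By the uniform continuity of entropy on a finite alphabet, $C(W')\to C(W)$ as
$\tau\to0$. Let $\bY'$ be the output of $W'$, let $T$ be the $n$--fold product
of $T_1$, and define $c_\calA$ by (\ref{cost}). The proof of Theorem 1(a) used
three properties of the cascade: the continuity of the law of $\bY'$ in $\bu$,
the capacity bound on $I(\bJ,\bK;\bY')$, and (\ref{var}). So it suffices to
prove (\ref{var}) with a constant $V$ that does not depend on $n$, $\bx$,
$\calA$ or $a$.

We may assume that $\calA$ is neither empty nor all of $\calY^n$, so that
$0<c_\calA<\infty$. Fix $\by'$. Let $\nu$ be the law $T(\cdot|\by')$
conditioned on $\calA$, let $\nu_t$ be its $t$--th marginal, and let
$\Delta_t=\sum_y|\nu_t(y)-T_1(y|y'_t)|$. The divergence of $\nu$ from the
product law $T(\cdot|\by')$ equals $c_\calA^2(\by')$, and it is at least the
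sum of the divergences of the marginals. By Pinsker's inequality,
$\sum_t\Delta_t^2\le2c_\calA^2(\by')$.

If $\by''$ differs from $\by'$ only in position $t$, then
\begin{equation}
\frac{T(\calA|\by'')}{T(\calA|\by')}=
\sum_y\nu_t(y)\frac{T_1(y|y_t'')}{T_1(y|y_t')}.
\end{equation}
The fractions in the sum lie in $[\theta,1/\theta]$, and the sum would be 1 if
$\nu_t$ were $T_1(\cdot|y'_t)$. So the ratio is at least $\theta$, and it is
within $\Delta_t/\theta$ of 1. Hence
$|c_\calA^2(\by'')-c_\calA^2(\by')|\le\Delta_t/\theta^2$, which gives
\begin{equation}
|c_\calA^a(\by'')-c_\calA^a(\by')|\le\frac{\Delta_t}{\theta^2c_\calA(\by')}.
\end{equation}
The squares of these bounds sum, over $t$, to at most $2\theta^{-4}$. The
components of $\bY'$ are independent. By the Efron--Stein inequality
\cite[Chap.\ 3]{BLM13}, the variance of a function of $\bY'$ is at most half
the expected sum of its squared changes under resampling one component at a
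time. Thus, (\ref{var}) holds with $V=\theta^{-4}$. $\Box$

\medskip
\noindent{\bf Proof of the direct part.}
We show that for every $R\in(0,C(W))$, the conclusion of Lemma 2 holds with a
continuous modulator and {\it some} $\lambda>0$. The grouping argument that
precedes Theorem 3 then applies as it stands. The construction is a
concatenation \cite{Forney66}, whose outer code is a linear map into a torus,
as in the shift--map codes of \cite{VC03}.

Choose $R_1\in(R,C(W))$ and $\eta>0$ with $(1-7\eta)R_1>R$. By the coding
theorem, for large enough $m$ there is an inner code of length $m$, with
$Q\ge e^{mR_1}$ codewords and maximal error probability at most $\eta$, such
that
\begin{equation}
\label{inner}
(1-7\eta)\ln(Q/8)-\ln2>mR.
\end{equation}
We fix this code. Let $N=\lfloor n/m\rfloor$, and let $(d,\epsilon)$ satisfy
(\ref{budget}), so that $d=o(N)$. Write $|z|_\circ$ for the distance from $z$
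to the nearest integer, and let $\calW=\{\bw\in[-1,1]^d:\|\bw\|\ge\epsilon\}$.

We first find vectors $\ba_1,\ldots,\ba_N\in\reals^d$ such that
\begin{equation}
\label{dist}
\#\{l:\ |\langle\ba_l,\bw\rangle|_\circ>1/Q\}>6\eta N\qquad
\mbox{for all }\bw\in\calW.
\end{equation}
Draw their entries independently, from the normal law with zero mean and
variance $\epsilon^{-2}$. For $\bw\in\calW$, the variable
$\langle\ba_l,\bw\rangle$ has variance at least 1, and so its density modulo 1
is at most 2. Hence the probability that
$|\langle\ba_l,\bw\rangle|_\circ\le2/Q$ for $(1-7\eta)N$ or more indices is at
most $2^N(8/Q)^{(1-7\eta)N}$.

Let $h=\sqrt\eta/(2Q)$. A maximal $h\epsilon$--separated subset of $\calW$ has
at most $[3\sqrt d/(h\epsilon)]^d\le e^{nR+o(n)}$ points. By (\ref{inner}) and
the union bound, with probability tending to one, each of its points $\bw'$ has
more than $7\eta N$ indices with $|\langle\ba_l,\bw'\rangle|_\circ>2/Q$. Since
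$d=o(N)$, the matrix with rows $\ba_l$ has operator norm at most
$2\sqrt N/\epsilon$, also with probability tending to one. For
$\|\bw-\bw'\|\le h\epsilon$, the number of indices with
$|\langle\ba_l,\bw-\bw'\rangle|>1/Q$ is then at most $4Nh^2Q^2=\eta N$. This
proves (\ref{dist}).

Define the phases $\phi_l(\bu)=\langle\ba_l,\bu\rangle+b_l$ modulo 1, and
divide the circle into $Q$ closed arcs with endpoints at the multiples of
$1/Q$. Any $d+1$ of the vectors $\ba_l$ are linearly dependent. Therefore, if
$(b_1,\ldots,b_N)$ is chosen outside a countable union of hyperplanes, no $\bu$
has $d+1$ phases at endpoints. By compactness, there is $\xi\in(0,1/(2Q))$ such
that no $\bu\in[0,1]^d$ has $d+1$ phases within $\xi$ of endpoints.

In block $l$, the modulator sends the inner codeword of the arc that contains
$\phi_l(\bu)$. The exception is when this phase is within $\xi$ of an endpoint.
There, the modulator follows a fixed path in $\calX^m$ between the codewords of
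the two adjacent arcs. This modulator is continuous, and for every $\bu$, at
most $d\le\eta N$ blocks are exceptional.

The receiver decodes each block to an arc. It outputs any $\hat{\bu}$ whose
phases lie in the decoded arcs in all but at most $3\eta N$ blocks, or an
arbitrary point if there is none. By Hoeffding's inequality, with probability
at least $1-e^{-2\eta^2N}$, at most $2\eta N$ of the non--exceptional blocks
are decoded incorrectly. In this case, $\bu$ itself passes the test. Every
$\hat{\bu}$ that passes it has
$|\langle\ba_l,\hat{\bu}-\bu\rangle|_\circ\le1/Q$ for all but at most
$6\eta N$ indices. By (\ref{dist}), $\|\hat{\bu}-\bu\|<\epsilon$. We may thus
take $\lambda=\eta^2/m$. $\Box$

\medskip
Some restriction on the channel is unavoidable. If the noise is additive and
bounded, and the power is large enough, then linear modulation conveys $d=n$
parameters with no outage at all.

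\section*{VI. Summary and Conclusion}

We have found the first--order limits of deterministic continuous modulation
under a worst--case, componentwise outage constraint. On the Gaussian channel
at a fixed SNR, for outage exponents up to the critical one, continuity costs
$\frac12\ln\ln(ed/\delta)$ nats per parameter. The same holds at zero outage
exponent for the channels of Section V. This cost is negligible for a fixed
number of parameters, but it rules out any positive number of parameters per
channel use. In this setting, the discontinuity of a quantizer is necessary for
the coding theorem.

Several questions remain open. (i) Our bounds leave a gap for
$\lambda>\lambda_{\rm c}(\gamma)$, where $\RL$ and $\RU$ differ. (ii) They
match only to first order. It would be interesting to determine the best
$\epsilon$ up to a constant factor. (iii) Theorem 2 exhibits a loss only for
large $p$. We do not know whether continuous modulators attain the Shannon
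limit for the worst--case squared error when $n/d$ is a constant larger than 1.
(iv) One may ask whether the continuous rate is zero for every channel whose
zero--error capacity is zero.

\end{document}
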